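# Estimating sufficient reductions when an abundant regression is hidden among arbitrarily correlated predictors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear inverse regressions in which an unknown fixed fraction of the $p$ predictors have slopes of size at least $\gamma$ and weakly correlated errors. The remaining predictors may be arbitrarily correlated. We impose a fourth-moment condition that holds for bounded or jointly normal data. With $h=p\gamma^2$, a tuning-free, polynomial-time estimator based on $n$ observations recovers the reduction and the response of a new observation with error of order
$$\{(1+\sqrt{p/n}+p/n^{3/2})/h\}^{1/2}.$$
For $p\ge n$ this rate, truncated at one, is minimax for predicting the response: up to constants when $p=O(n^2)$, and up to logarithmic factors otherwise. In this range, not knowing the well-behaved predictors leaves the signal needed for consistency unchanged if and only if $p=O(n^2)$. When $h\asymp p$ and $p\ge n^2$ the error is $O_p(n^{-3/4})$, whereas no rotation-invariant method, such as partial least squares or principal component regression, can guarantee better than $n^{-1/2}$.

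## 1. Introduction

Sufficient dimension reduction seeks a low-dimensional function $R(X)$ of a predictor vector $X\in\mathbb R^p$ that retains everything $X$ says about a response $Y$ [Li (1991), Cook (2007)]. When the sample size $n$ is less than $p$, most of the theory rests on sparsity [e.g., Lin, Zhao and Liu (2018)]. Cook, Forzani and Rothman (2012), abbreviated CFR, proposed to rely on abundance instead: many predictors each carry a little information, so the total signal $h$ grows with $p$. They estimated the reduction of a new observation with error of order
$$\kappa=\{p/(nh)\}^{1/2},$$
provided a weight matrix suited to the error covariance matrix $\Delta$ is available.

Related rates have since been obtained for forward regression [Cook, Forzani and Rothman (2013)], partial least squares [Cook and Forzani (2019)] and principal component regression [Bing et al. (2021)]. The factor $p/n$ in such rates comes from $\operatorname{tr}(\Delta)/n$. When the errors are weakly correlated, bias correction can remove much of it; see, in various settings, Dicker and Foster (2013), Aoshima and Yata (2014), Tsigler and Bartlett (2023) and Zhao (2026). Recent work seeks the best of all spectral shrinkage estimators [Lecoiu, Mukherjee and Sur (2026), Lu, Goodhill and Hu (2026)]. In all of this work, performance depends on the covariance matrix of the whole predictor vector.

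An investigator who bets on abundance often believes something weaker. Many of the predictors should be informative and nearly independent given $Y$, but others may share a large number of interferences, and it is not known which are which. Adding predictors cannot destroy information in the population. It can do harm in a sample, as Boivin and Ng (2006) found for factor forecasts. CFR closed by naming highly correlated predictors and variable selection as outstanding problems. We address both through one question: if some unknown subset of the predictors forms a well-behaved abundant regression, what do the other predictors cost?

The usual selection tools do not answer this. There are exponentially many candidate subsets, all much larger than $n$. Marginal screening [Fan and Lv (2008)] looks at slopes, but harmful predictors may have the same slopes as useful ones, and all slopes may be too small to detect individually.

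We give three results, under the moment conditions of Section 4.

First, we construct one estimator that competes with every subset of predictors at once, without knowing the subset or restricting the correlations outside it (Proposition 5.1). If a fixed fraction of the predictors is well behaved, it is consistent whenever $h$ dominates $1+\sqrt{p/n}+p/n^{3/2}$.

Second, for $p\ge n$ and a one-dimensional reduction, no method can improve on the resulting prediction rate by more than logarithmic factors, even with normal data (Proposition 6.1). An analyst who is told the subset needs $h\gg\sqrt{p/n}$. The same condition suffices without that knowledge exactly when $p=O(n^2)$ (Corollary 6.1).

Third, for $p\ge10n$, no rotation-invariant method can improve on $\min(1,\kappa)$ in this problem (Proposition 6.2). Spectral estimators, however tuned or corrected, therefore lose a factor of at least order $n^{1/4}$ when $h\asymp p\ge n^2$.

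Several ingredients are borrowed. Boivin and Ng (2006) suggested deleting series with highly correlated errors. Our screening score is a residual version of the LD score of genetics [Bulik-Sullivan et al. (2015)]. Its repeated use resembles filtering in robust estimation [Diakonikolas et al. (2019)], and the hidden subset recalls the untrusted-data model of Charikar, Steinhardt and Valiant (2017), with predictors in place of observations. Our fitting step is a sign version of the constrained recursion of Frost (1972). Its analysis combines the standard argument for averaged stochastic gradients [Nemirovski et al. (2009)] with a perturbed iterate [Mania et al. (2017)]. The lower bound uses moment matching, as in Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011).

Section 2 gives the model, Section 3 the estimator and Section 4 the standing conditions. Upper bounds are in Section 5, lower bounds in Section 6 and a discussion in Section 7. Proofs are collected in the Appendix.

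We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, spectral and Frobenius norms, and $\varphi_{\min}$ for the smallest eigenvalue. For $A\subseteq\{1,\dots,p\}$, $\#A$ is its size. The subscript $A$ selects the corresponding rows of a vector or coefficient matrix, and the corresponding principal submatrix of a second-moment matrix. Inequalities between symmetric matrices refer to the positive semidefinite order.

## 2. Model

The data $(Y_i,X_i)$, $i=1,\dots,n$, and a new observation $(Y_N,X_N)$ are independent copies of $(Y,X)$. Let $f=f(Y)\in\mathbb R^d$ be a known function, with $d$ fixed, and write
$$X=\mu+\Gamma f+\varepsilon,\qquad \mathrm E\varepsilon=0,\quad \mathrm E(\varepsilon f^T)=0,\quad \operatorname{var}(\varepsilon)=\Delta. \tag{2.1}$$
As stated, (2.1) merely defines the population least squares fit of $X$ on $f$. If $\Delta>0$ and $\Gamma$ has rank $d$, define
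$$R(X)=(\Gamma^T\Delta^{-1}\Gamma)^{-1}\Gamma^T\Delta^{-1}(X-\mu).$$
When $\varepsilon$ is normal and independent of $Y$, (2.1) is the CFR model with correctly specified coordinates and $R$ is its sufficient reduction. Our upper bounds require neither normality nor independence.

## 3. Estimation

Divide the sample into five disjoint blocks of size $m=\lfloor n/5\rfloor$, discarding any remainder. Let $\bar k=\lfloor\log_2m\rfloor$ and $L_k=2^{-k}p$.

### 3.1. Screening

Fit (2.1) by least squares on block 1, and let $W_i$ be the residual vectors of block 2 from this fit. Start with $A_0=\{1,\dots,p\}$.

In round $k=1,\dots,\bar k$, take two unused batches of $m_k=\lfloor(2^km)^{1/2}/8\rfloor$ residuals. This is possible because $2\sum_km_k\le m$. Let $\hat\Sigma'$ and $\hat\Sigma''$ be the averages of $W_iW_i^T$ over the two batches, and set
$$\hat D_j=\sum_{l\in A_{k-1}}\hat\Sigma'_{jl}\hat\Sigma''_{jl},\qquad A_k=\{j\in A_{k-1}:\hat D_j\le L_k^2/p\}. \tag{3.1}$$
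Thus a predictor is deleted when the sum of its squared residual covariances appears large. Individual covariances need not be estimated accurately.

### 3.2. Estimators

Let $(\hat\mu,\hat\Gamma)$ be the least squares fit on block 3, and let $V_1,\dots,V_m$ be the residuals of block 4 from this fit. Consider each pair $k,i\in\{0,\dots,\bar k\}$ for which $\hat\Gamma_A$ has rank $d$, where $A=A_k$. Let $\Pi$ project onto the orthogonal complement of $\operatorname{span}(\hat\Gamma_A)$, put $\eta=2^{-i}/(\sqrt m\,L_k)$, and compute
$$B_1=\hat\Gamma_A(\hat\Gamma_A^T\hat\Gamma_A)^{-1},\qquad B_{t+1}=B_t-\eta\,\Pi V_{t,A}\operatorname{sign}(V_{t,A}^TB_t), \tag{3.2}$$
with the sign taken elementwise. Every iterate satisfies $\hat\Gamma_A^TB_t=I_d$. The candidate reduction is
$$\hat R_{k,i}(x)=\bar B^T(x-\hat\mu)_A,\qquad \bar B=m^{-1}\sum_{t=1}^mB_t.$$

We add the zero function to the candidates. The estimator $\hat R$ is the candidate whose average Euclidean distance from $f(Y)$ over block 5 is smallest. If a least squares fit is not unique, set $\hat R=0$. The procedure has no user-selected tuning parameter and takes $O(n^2p)$ operations.

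## 4. General context

### 4.1. Moment conditions

For a random variable $Z$, define the norm
$$\|Z\|_*=\sup\{(\mathrm EZ^2\ell^2)^{1/2}:\ \ell\text{ is an affine function of }(X,f),\ \mathrm E\ell^2\le1\}.$$
It lies between $(\mathrm EZ^2)^{1/2}$ and the essential supremum of $|Z|$. If $(X,f)$ is jointly normal and $Z$ is affine in $(X,f)$, then $\|Z\|_*^2\le3\mathrm EZ^2$.

Let $\tilde f=(1,f^T)^T$ and $\Phi=\mathrm E(\tilde f\tilde f^T)$. We assume throughout that, for a constant $M\ge1$:

**(M.1)** $\sum_{j}\|X_j-\mathrm EX_j\|_*^2\le M^2p$.

**(M.2)** $\|f_l\|_*\le M$ for $l=1,\dots,d$, and $\Phi\ge M^{-2}I$.

Condition (M.1) holds for uniformly bounded predictors with any dependence. It also holds for jointly normal data with bounded average variance and any correlations.

### 4.2. Signal rate

For a set $T$ of predictors and $\tau>0$, let
$$h_T(\tau)=\varphi_{\min}\{\Gamma_T^T(\Delta_T+\tau I)^{-1}\Gamma_T\},$$
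with $h_\emptyset=0$. This is the signal that $X_T$ would carry if independent noise of variance $\tau$ were added to each predictor. For a set $S$ and $0<\alpha\le1$, define
$$\tau(S,\alpha)=\frac{\|\Delta_S\|_F}{\alpha\sqrt n}+\frac{p}{\alpha^4n^{3/2}},\qquad h(S,\alpha)=\min_{T\subseteq S,\ \#(S\setminus T)\le\alpha p}h_T\{\tau(S,\alpha)\}.$$
The minimum expresses abundance: the signal in $S$ must survive the loss of any $\alpha p$ predictors. The *hidden signal rate* is
$$h^*=\sup_{S,\alpha}h(S,\alpha).$$
The predictors outside $S$ enter $h(S,\alpha)$ only through their number.

**Lemma 4.1.** *If $\Delta>0$ and $h^*>0$, then $\mathrm E|R(X)-f(Y)|^2\le d/h^*$.*

### 4.3. A reference class

For $0<\gamma\le1$, let $\mathcal A(p,\gamma)$ be the class of distributions with $d=1$ and $f(Y)=Y$ that satisfy (M.1) and (M.2) with $M=3$, and for which some set $S$ has
$$\#S\ge p/4,\qquad |\Gamma_j|\ge\gamma\ \text{ for } j\in S,\qquad \|\Delta_S\|\le3. \tag{4.1}$$
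For this class we write $h=p\gamma^2$. The numerical constants are fixed for definiteness, and the upper bounds hold for any others.

## 5. Arbitrary error correlations

### 5.1. Theoretical results

We begin with the two steps of the estimator. The first lemma shows that screening reduces the Frobenius norm while retaining most of any well-behaved set. It is conditional on block 1, and $W$ denotes a generic residual from block 2.

**Lemma 5.1.** *Suppose that $m\ge64$ and $\sum_j\|W_j\|_*^2\le ap$ with $a\ge2$. Let $\Sigma=\mathrm E(WW^T)$. For each $S$, $0<\alpha\le1$ and $k\le\bar k$, the inequalities*
$$\|\Sigma_{A_k}\|_F\le aL_k,\qquad \#(S\setminus A_k)\le\alpha p$$
*hold with probability at least $1-Ca^2\alpha^{-1}\{(2^k/m)^{1/4}+\|\Sigma_S\|_F/L_k\}$, where $C$ is absolute. For $k=0$ they hold surely.*

The second lemma shows that the fitting step pays for the Frobenius norm of the second-moment matrix. The usual stochastic gradient bound pays for its trace.

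**Lemma 5.2.** *Let $V,V_1,\dots,V_m$ be independent and identically distributed, with $F=\|\mathrm E(VV^T)\|_F<\infty$, and put $\mathcal R(w)=\mathrm E|w^TV|$. Fix an orthogonal projection $\Pi$, a vector $w_1$ and $\eta>0$. Let $w_{t+1}=w_t-\eta\operatorname{sign}(w_t^TV_t)\Pi V_t$ and $\bar w=m^{-1}\sum_{t\le m}w_t$. Then, for every $b\in w_1+\operatorname{span}(\Pi)$,*
$$\mathrm E\mathcal R(\bar w)\le\mathcal R(b)+\frac{|b-w_1|^2}{2\eta m}+2\eta\sqrt m\,F.$$

Together they give our main upper bound.

**Proposition 5.1.** *For each $\delta>0$ there are $C$ and $n_0$, depending only on $\delta$, $M$ and $d$, with the following property. For all $n\ge n_0$, all $p$ and every distribution satisfying (M.1) and (M.2) with $h^*>0$,*
$$\Pr\{|\hat R(X_N)-f(Y_N)|>C/\sqrt{h^*}\}\le\delta.$$
*If $\Delta>0$, the same holds with $R(X_N)$ in place of $f(Y_N)$.*

The exponent $3/2$ in $\tau(S,\alpha)$ can be understood as follows. The average of the scores in (3.1) is about $\|\Sigma_A\|_F^2/p$. A score can be estimated from about $n^2$ pairs of observations, with noise of about $\|\Sigma_A\|_F/n$. Screening therefore makes progress until $\|\Sigma_A\|_F$ has fallen to about $p/n$. The fitting step then divides this norm by $\sqrt n$.

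### 5.2. Abundant subsets

Under (4.1), $\|\Delta_S\|_F\le3\sqrt p$ and $h(S,1/8)\ge h/[8\{3+\tau(S,1/8)\}]$. This gives the next result.

**Corollary 5.1.** *Let $\tau_0=1+\sqrt{p/n}+p/n^{3/2}$. As $n\to\infty$, uniformly in $p$, $\gamma$ and the distribution in $\mathcal A(p,\gamma)$,*
$$\hat R(X_N)-Y_N=O_p(\sqrt{\tau_0/h}).$$
*The same order holds for $\hat R(X_N)-R(X_N)$ when $\Delta>0$. If $h\asymp p$ and $p\ge n^2$, it is $O_p(n^{-3/4})$.*

For an illustration, let $Y$ be uniform on $\{-1,1\}$ and let $X_j\in\{-1,1\}$ be the votes of $p\ge n^2$ voters. Suppose that an unknown quarter of them vote independently given $Y$, each being correct with a probability of at least $(1+\gamma)/2$ that does not depend on $Y$. The others may have any joint distribution with these votes and with $Y$. By Corollary 5.1, the sign of $\hat R(X_N)$ is consistent for $Y_N$ as soon as $n\gamma^{4/3}\to\infty$. Verifying that a single voter with advantage $\gamma$ beats chance takes order $\gamma^{-2}$ observations.

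## 6. Normal errors

The lower bounds of this section are attained by jointly normal $(Y,X)$ with $\Delta>0$, so the CFR model holds for all $p$ predictors. A *rule* $\hat Y$ is any measurable, possibly randomized, function of the sample and $X_N$.

### 6.1. The optimal rate

Define
$$\Lambda=\log^2(2+p/n^2)\,(\log p/\log n)^6,\qquad \tau_1=\sqrt{p/n}+\frac{p}{n^{3/2}\Lambda}.$$

**Proposition 6.1.** *There are absolute constants $c>0$ and $n_0$ such that, for $p\ge n\ge n_0$, $0<\gamma\le1$ and every rule $\hat Y$, some jointly normal distribution in $\mathcal A(p,\gamma)$ with $\Delta_S=I$ satisfies*
$$\Pr\{|\hat Y-Y_N|>c\min(1,\sqrt{\tau_1/h})\}\ge1/2.$$

If $n\le p=O(n^2)$, then $\tau_1\asymp\tau_0$. If $p$ grows polynomially in $n$, the upper and lower error rates differ by a factor of order at most $\log(2+p/n^2)$. On $\mathcal A(p,\gamma)$ we have $\operatorname{var}\{R(X)-Y\}\le12/h$. Hence, when $h$ and $p/n$ both diverge, the lower rate applies to estimation of $R(X_N)$ as well.

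In the construction behind the second term of $\tau_1$, the predictors outside $S$ load on about $4n$ weak nuisance factors. Their slopes and loadings are arranged so that the data are close to those of a model in which an unknown component of $Y$ is just one more of these factors.

Call a sequence of rules *consistent* if $\hat Y-Y_N\to0$ in probability, uniformly over $\mathcal A(p,\gamma)$.

**Corollary 6.1.** *Let $p=p(n)\ge n$, $\gamma=\gamma(n)\in(0,1]$ and $n\to\infty$.*

*(i) If a set $S$ satisfying (4.1) is revealed, consistent rules exist if and only if $h/\sqrt{p/n}\to\infty$.*

*(ii) If $p=O(n^2)$, then $\hat R$ is consistent under the same condition, without knowledge of $S$.*

*(iii) If $p/n^2$ is unbounded, there is a sequence $\gamma(n)$ satisfying that condition for which no rules are consistent without knowledge of $S$.*

In terms of individual slopes, the condition with $S$ known is $np\gamma^4\to\infty$. With $S$ unknown it is $n\min(p,n^2)\gamma^4\to\infty$, up to logarithmic factors. In this sense the benefit of further predictors saturates near $p=n^2$.

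### 6.2. Rotation-invariant methods

A rule is *rotation invariant* if its value is unchanged when one orthogonal matrix is applied to all of $X_1,\dots,X_n,X_N$. Examples are partial least squares, principal component regression, ridge regression with a penalty of either sign, every spectral shrinkage estimator, and the CFR estimators with identity or Moore–Penrose weights. Tuning by cross-validation preserves invariance.

**Proposition 6.2.** *There are absolute constants $c>0$ and $n_0$ such that, for $n\ge n_0$, $p\ge10n$ and $0<\gamma\le1$, the class $\mathcal A(p,\gamma)$ contains a jointly normal distribution with equal predictor variances under which every rotation-invariant rule satisfies*
$$\Pr\{|\hat Y-Y_N|>c\min(1,\kappa)\}\ge1/2.$$

This distribution does not depend on the rule, so oracle tuning does not help. In the range $\tau_0\ll h\le p/n$, the estimator $\hat R$ is consistent and no rotation-invariant rule is.

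## 7. Discussion

For consistency, it is enough that a fixed fraction of the predictors be well behaved. When $n\le p=O(n^2)$, the remaining predictors do not change the order of the signal required. For larger $p$ they do, but the requirement stays a factor $\sqrt n$ below the $p/n$ needed by rotation-invariant methods.

### 7.1. Sharpness

We have not determined the exact logarithmic factor for $p\gg n^2$. Proposition 5.1 allows the well-behaved fraction to vanish, but we do not claim that its powers of $\alpha$ are optimal. The lower bounds treat $d=1$.

### 7.2. Choice of $f$ and of weights

Proposition 5.1 holds for any $f$ satisfying (M.2), but it is informative only when $h^*$ is large. It does not address selection of $d$ coordinates from a larger basis.

Proposition 6.2 does not cover rescaling by sample standard deviations, or the diagonal and SPICE weights of CFR, because these are not rotation invariant. Proposition 6.1 does cover them.

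### 7.3. Implementation

Sample splitting and the constants in Section 3 were chosen to keep the proofs short. We have not studied finite-sample performance numerically.

## Appendix A: Proofs of the upper bounds

### A.1. Proof of Lemma 4.1

Suppose that $h_T(\tau)>0$. Let $H=\Gamma_T^T(\Delta_T+\tau I)^{-1}\Gamma_T$, and let $B_0$ be $(\Delta_T+\tau I)^{-1}\Gamma_TH^{-1}$, padded with zero rows outside $T$. Then
$$\Gamma^TB_0=I_d,\qquad B_0^T\Delta B_0+\tau B_0^TB_0=H^{-1}\le I_d/h_T(\tau). \tag{A.1}$$
The vector $R(X)-f$ has mean zero and covariance $(\Gamma^T\Delta^{-1}\Gamma)^{-1}$. By the Gauss–Markov theorem this is at most $B_0^T\Delta B_0$. Take traces and optimize over $T$ and $\tau$. ∎

### A.2. Proof of Lemma 5.1

Write $F(A)=\|\Sigma_A\|_F$ and $M_j=\|W_j\|_*$. Let $\Omega_k$ be the event that $F(A_i)\le aL_i$ for all $i\le k$. Since $F(A_0)\le\operatorname{tr}\Sigma\le ap$, the event $\Omega_0$ is sure.

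Consider round $i$ and condition on the earlier rounds. Put $A=A_{i-1}$, $F=F(A)$ and $D_j=\sum_{l\in A}\Sigma_{jl}^2$. The score $\hat D_j$ is a two-sample U-statistic with mean $D_j$ and kernel $\psi=W_jW_j'\,W_A^TW_A'$, where $W'$ is an independent copy of $W$.

Applying the definition of $\|\cdot\|_*$ to $W$ and then to $W'$ gives
$$\mathrm E\psi^2\le M_j^4\,\mathrm E(W_A^TW_A')^2=M_j^4F^2.$$
Also, $\mathrm E(\psi\mid W)=W_j(\Sigma_AW_A)_j$ has second moment at most $M_j^2(\Sigma_A^3)_{jj}$. Hence
$$\operatorname{var}(\hat D_j)\le M_j^4F^2/m_i^2+2M_j^2(\Sigma_A^3)_{jj}/m_i.$$
Let $\xi_i=\sum_{j\in A}|\hat D_j-D_j|$. By Cauchy–Schwarz and $\operatorname{tr}\Sigma_A^3\le F^3$,
$$\mathrm E\xi_i\le apF/m_i+(2apF^3/m_i)^{1/2}.$$
On $\Omega_{i-1}$ we have $F\le2aL_i$. Moreover $p=2^iL_i$ and $2^i/m_i\le16(2^i/m)^{1/2}\le16$. Therefore, on $\Omega_{i-1}$,
$$\mathrm E\xi_i\le48a^2L_i^2(2^i/m)^{1/4}. \tag{A.2}$$

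By (3.1), $F(A_i)^2\le\sum_{j\in A_i}D_j\le L_i^2+\xi_i$. So $\Omega_i$ holds whenever $\Omega_{i-1}$ holds and $\xi_i\le L_i^2$. Markov's inequality and a geometric sum give $\Pr(\Omega_k^c)\le Ca^2(2^k/m)^{1/4}$.

It remains to count deletions from $S$. With $T=S\cap A$,
$$\sum_{j\in T}D_j=\mathrm E\{(W_T^TW_T')(W_A^TW_A')\}\le F(T)F\le F(S)F.$$
A deleted predictor has $D_j+|\hat D_j-D_j|>L_i^2/p$. On $\Omega_{i-1}$, round $i$ therefore deletes at most $p\{2aF(S)/L_i+\xi_i/L_i^2\}$ members of $S$. Summing over $i\le k$ and using (A.2),
$$\mathrm E\{1_{\Omega_k}\#(S\setminus A_k)\}\le Ca^2p\{F(S)/L_k+(2^k/m)^{1/4}\}.$$
Markov's inequality completes the proof. ∎

### A.3. Proof of Lemma 5.2

Let $\Sigma=\mathrm E(VV^T)$ and $g_t=\operatorname{sign}(w_t^TV_t)\Pi V_t$, and let $\bar g_t$ be the conditional mean of $g_t$ given the past. For every $v\in\operatorname{span}(\Pi)$,
$$|v^T\bar g_t|\le(v^T\Sigma v)^{1/2}. \tag{A.3}$$
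Taking $v=\bar g_t$ gives $|\bar g_t|^2\le\|\Sigma\|\le F$.

Put $z_t=\eta\sum_{i<t}(\bar g_i-g_i)$ and $u_t=w_t-z_t$, so that $u_1=w_1$ and $u_{t+1}=u_t-\eta\bar g_t$. Since $w_t-b\in\operatorname{span}(\Pi)$, convexity gives
$$\mathcal R(w_t)-\mathcal R(b)\le\bar g_t^T(u_t-b)+\bar g_t^Tz_t.$$
Expanding $|u_{t+1}-b|^2$ and summing over $t$,
$$\sum_{t\le m}\bar g_t^T(u_t-b)\le|w_1-b|^2/(2\eta)+\eta mF/2.$$

The martingale $z_t$ may have large Euclidean norm, but by (A.3) only $z_t^T\Sigma z_t$ matters. Orthogonality of its increments gives
$$\mathrm E(z_t^T\Sigma z_t)\le\eta^2m\,\mathrm E(V^T\Pi\Sigma\Pi V)=\eta^2m\|\Pi\Sigma\Pi\|_F^2\le\eta^2mF^2.$$
Thus $\mathrm E|\bar g_t^Tz_t|\le\eta\sqrt mF$. Average over $t$ and use the convexity of $\mathcal R$. ∎

### A.4. Proof of Proposition 5.1

Here $C$ depends only on $(\delta,M,d)$, and $n$ is large in terms of these quantities. We exclude a fixed number of events, each of probability at most $\delta$. Rescaling $\delta$ then gives the statement.

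*Step 1: least squares.* Condition (M.2) implies $\operatorname{var}(f)\ge M^{-2}I$. With (M.1), this gives $\|\Gamma\|_F^2\le M^4p$ and $\operatorname{tr}\Delta\le M^2p$. The triangle inequality then gives $\sum_j\|\varepsilon_j\|_*^2\le Cp$.

The error in the least squares estimate of $(\mu,\Gamma)$ from one block is
$$\Theta=\Big(m^{-1}\sum_i\varepsilon_i\tilde f_i^T\Big)\hat\Phi^{-1},$$
where $\hat\Phi$ is the block average of $\tilde f_i\tilde f_i^T$. By (M.2), $\mathrm E\|\hat\Phi-\Phi\|_F^2\le C/m$, so $\|\hat\Phi^{-1}\|\le2M^2$ with probability at least $1-C/m$.

For a fixed matrix $B$ with $p$ rows, $B^T\varepsilon\tilde f^T$ has mean zero. Its expected squared Frobenius norm is at most $(d+1)M^2\operatorname{tr}(B^T\Delta B)$. Hence, with probability at least $1-\delta$,
$$\|B^T\Theta\|_F^2\le C\operatorname{tr}(B^T\Delta B)/n. \tag{A.4}$$

A fresh residual equals $\varepsilon-\Theta\tilde f$ and has conditional second moment $\Sigma=\Delta+\Theta\Phi\Theta^T$. On the event (A.4) with $B=I$, simultaneously for all $A$,
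$$\|\Delta_A\|_F\le\|\Sigma_A\|_F\le\|\Delta_A\|_F+Cp/n. \tag{A.5}$$
On the same event, the squared $\|\cdot\|_*$ norms of the residual's coordinates sum to at most $Cp$.

*Step 2: screening.* Since $\tau(S,\alpha)\ge p/n^{3/2}$, we have $h^*\le M^4n^{3/2}$. Choose $(S,\alpha)$ with $h(S,\alpha)\ge h^*/2$, and put $\tau=\tau(S,\alpha)$ and $\rho=h(S,\alpha)^{-1/2}$. We show that, outside the excluded events, some candidate has conditional mean error at most $C\rho$ given blocks 1–4. If $\rho>1$, the zero candidate does. So assume that $M^{-2}n^{-3/4}\le\rho\le1$.

Let $C_1\ge10$ be a large constant. Let $k$ be the largest nonnegative integer with $L_k\ge C_1\sqrt n\,\tau$, and set $k=0$ if there is none. In both cases $L_k\le2C_1\sqrt n\,\tau$. In the first case
$$2^k\le\alpha^4n/C_1\le m,\qquad \|\Sigma_S\|_F/L_k\le C\alpha/C_1,$$
the second bound by (A.5) for block 1. If $C_1$ is large enough, Lemma 5.1 and (A.5) show that, with probability at least $1-\delta$, the set $A=A_k$ satisfies
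$$\|\Delta_A\|_F\le CL_k,\qquad \#(S\setminus A)\le\alpha p.$$

*Step 3: fitting.* Condition on blocks 1 and 2. Take $B_0$ from (A.1) with $T=S\cap A$, so that $B_0^T\Delta B_0+\tau B_0^TB_0\le\rho^2I$. Now let $\Theta$ and $\Sigma$ refer to the fit from block 3. Apply (A.4) with $B=I$ and with $B=B_0$. Since $L_k\ge p/m$, we obtain
$$\|\Sigma_A\|_F\le CL_k,\qquad \|B_0^T\Theta\|_F^2\le C\rho^2/n\le\rho^2/4.$$
Thus $\|\hat\Gamma^TB_0-I\|\le1/2$, and $\hat\Gamma_A$ has rank $d$.

The matrix $B=B_0(\hat\Gamma^TB_0)^{-1}$ is supported on $A$ and satisfies $\hat\Gamma^TB=I$. Each of its columns $b$ obeys
$$|b|^2\le4\rho^2/\tau,\qquad b^T\Sigma b\le C\rho^2.$$
The corresponding column of $B_1$ in (3.2) is $(I-\Pi)b_A$, which is within distance $|b|$ of $b_A$.

Because $2/m\le\rho\le1$, some $i\le\bar k$ has $\rho/2\le2^{-i}\le\rho$. For this $i$, Lemma 5.2 bounds the expected value of $\mathcal R$ at each column of $\bar B$ by
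$$C\rho+C\rho\,\frac{L_k}{\tau\sqrt m}+C\rho\,\frac{\|\Sigma_A\|_F}{L_k}\le C\rho.$$
Since $\bar B^T\hat\Gamma_A=I$, we have $\hat R_{k,i}(X)-f=\bar B^TV_A$ for a fresh observation with residual $V$. Markov's inequality over block 4 now gives the required candidate.

*Step 4: selection.* With probability at least $1-\delta$, that candidate has average error at most $C\rho$ on block 5. Then so does $\hat R$, and its error exceeds $C\rho/\delta$ on at most a fraction $\delta$ of that block.

There are at most $(\bar k+1)^2+1$ candidates. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ every candidate's exceedance probability is within $\delta$ of its empirical fraction. The conditional probability that $|\hat R(X_N)-f(Y_N)|>C\rho/\delta$ is then at most $2\delta$. This proves the first assertion. The second follows from Lemma 4.1. ∎

## Appendix B: Proofs of the lower bounds

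Constants in this appendix are absolute unless stated otherwise, and $\mathcal I$ denotes mutual information.

Each construction generates $2n$ observations that are independent and identically distributed given a possibly random parameter. The predictors form a $2n\times p$ matrix $\mathbb X$ with columns $x_j$. The response vector is
$$y=\sqrt{1-\rho^2}\,z+\rho u,$$
where $z$ and $u$ are independent $N(0,I_{2n})$ vectors and $0<\rho\le1$. For $i>n$, let $\hat Y_i$ be the rule applied to the first $n$ observations and to $X_i$.

### B.1. Three lemmas

**Lemma B.1.** *Let $\mathcal Z$ be side information that contains $z$ and is independent of $u$. For any joint law with $\mathcal I(u;\mathbb X\mid\mathcal Z)\le an$, there is $c>0$, depending only on $a$, such that*
$$n^{-1}\sum_{i>n}\Pr(|\hat Y_i-y_i|\le c\rho)\le1/8.$$

*Proof.* Condition on any randomization in the rule. Then $\hat u_i=(\hat Y_i-\sqrt{1-\rho^2}z_i)/\rho$ is a function of $\mathcal D=(\mathbb X,\mathcal Z,u_1,\dots,u_n)$. Independence of the $u_i$ and the chain rule give
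$$\sum_{i>n}\mathcal I(u_i;\mathcal D)\le\mathcal I(u_{n+1},\dots,u_{2n};\mathcal D)\le an.$$
If $u_i$ were independent of $\mathcal D$, the event $|\hat u_i-u_i|\le c$ would have probability at most $c$. The data-processing inequality therefore gives
$$\Pr(|\hat u_i-u_i|\le c)\log(1/c)\le\mathcal I(u_i;\mathcal D)+\log2.$$
Average over $i$ and take $c$ small. ∎

From now on, $q=4n+1$, $U$ is a $2n\times q$ standard normal matrix independent of $(z,u)$, and $G=uu^T+UU^T$.

**Lemma B.2.** $\mathcal I(u;G)\le2n$.

*Proof.* By right orthogonal invariance of $(u,U)$, the vector $G^{-1/2}u$ is independent of $G$. It is distributed as the first $2n$ coordinates of a uniform unit vector in $\mathbb R^{4n+2}$. Its density on the unit ball is
$$\frac{(2n)!}{\pi^nn!}(1-|w|^2)^n\le(2n/\pi)^n.$$

Next, $\det G$ is a product of $2n$ chi-squared variables, each with at least $2n+3$ degrees of freedom. Jensen's inequality gives $\mathrm E\log\chi^2_\nu\ge\log(\nu-2)$, so $\frac12\mathrm E\log\det G\ge n\log(2n)$.

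The conditional entropy of $u$ given $G$ is thus at least $n\log(2n)-n\log(2n/\pi)=n\log\pi$. Its unconditional entropy is $n\log(2\pi e)$, and $\log(2e)<2$. ∎

The next lemma supplies the moment matching. Fix integers $J\ge1$ and $K\ge2$. For $l=0,\dots,J$, let $t_l=\sin^2\{\pi l/(2J)\}$. Let $c_l=(-1)^l$ for $l\in\{0,J\}$ and $c_l=2(-1)^l$ otherwise. Then
$$\sum_lc_lt_l^i=0\quad(0\le i<J),\qquad \sum_l|c_l|=2J. \tag{B.1}$$
Indeed, $t_l^i$ is a linear combination of $\cos(r\pi l/J)$ with $0\le r<J$, and
$$\sum_{l=0}^Jc_l\cos(r\pi l/J)=\sum_{l=0}^{2J-1}(-1)^l\cos(r\pi l/J)=0.$$

Define probabilities $\pi_0=3/4$ and $\pi_l=l^{-2}/(4\sum_{i=1}^Ji^{-2})$ for $l\ge1$. Since $t_l\ge l^2/J^2$, we have $\pi_lt_l\ge1/(8J^2)$ for $l\ge1$. Let $g_0=1/(4JK^3)$, let $\nu_0$ be uniform on $\{-g_0,g_0\}$, and let $\omega$ be $\nu_0$ minus the unit mass at zero. We interpret $N(0,0)$ as that unit mass.

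**Lemma B.3.** *There are probability measures $\nu_l\le2N(0,t_l)$, $l=1,\dots,J$, with the following property. For each $l=0,\dots,J$, the signed measure $\lambda_l=\pi_l\{\nu_l-N(0,t_l)\}$ is supported in $[-1,1]$ and has the same moments of order less than $K$ as $\pi_0c_l\omega$.*

*Proof.* The case $l=0$ holds by definition. For $l\ge1$, let $P_i$ be the Legendre polynomials and put
$$r_l(x)=1_{[-1,1]}(x)\sum_{i<K}(i+\tfrac12)P_i(x)\int P_i(g/\sqrt{t_l})\,\omega(dg).$$
By orthogonality, $\int\psi(\sqrt{t_l}\,x)r_l(x)\,dx=\int\psi\,d\omega$ for every polynomial $\psi$ of degree less than $K$. In particular, $r_l$ integrates to zero.

On $[-1,1]$ we have $|P_i|\le1$, and $|P_i''|\le K^4$ by Markov's inequality for polynomials. Since $g_0\le\sqrt{t_l}$, each integral in the definition of $r_l$ is at most $K^4g_0^2/(2t_l)$ in absolute value. Hence $|r_l|\le K^6g_0^2/(4t_l)$, and
$$|\pi_0c_lr_l/\pi_l|\le3J^2K^6g_0^2=3/16<\phi(1),$$
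where $\phi$ is the standard normal density. Take $\nu_l$ to be the law of $\sqrt{t_l}\,x$ when $x$ has density $\phi+\pi_0c_lr_l/\pi_l$. ∎

### B.2. Proof of Proposition 6.1

We give one construction for each term of $\tau_1$. In both, $s_1,\dots,s_p$ are independent uniform signs, the $e_j$ are independent $N(0,I_{2n})$ vectors, and
$$x_j=\gamma\sqrt{1-\rho^2}\,s_jz+\tilde x_j.$$
The side information is $\mathcal Z=(z,s)$. It is independent of $(u,\tilde{\mathbb X})$, where $\tilde{\mathbb X}$ has columns $\tilde x_j$. Thus $\mathcal I(u;\mathbb X\mid\mathcal Z)=\mathcal I(u;\tilde{\mathbb X})$.

*First construction.* Let $\sigma=\min\{\gamma,(np)^{-1/4}\}$ and $\rho=\sigma/\gamma$, so that $\rho^2=\min(1,\sqrt{p/n}/h)$. Put $\tilde x_j=\sigma g_ju+e_j$, with independent uniform signs $g_j$. The parameter is $(s,g)$.

On $S=\{j:g_j=s_j\}$ we have $x_j=\gamma s_jy+e_j$. All predictor variances are at most 2. The distribution is jointly normal and lies in $\mathcal A(p,\gamma)$ with prior probability tending to one.

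Given $u$, the chi-squared divergence of the law of $\tilde x_j$ from $N(0,I)$ is $\cosh(\sigma^2|u|^2)-1$. Its Kullback–Leibler divergence is therefore at most $\log\cosh(\sigma^2|u|^2)\le\sigma^4|u|^4/2$. Hence
$$\mathcal I(u;\tilde{\mathbb X})\le4p\sigma^4n^2\le4n. \tag{B.2}$$
By Lemma B.1, under some distribution in the class the error exceeds $c\rho$ with probability at least $1/2$.

*Second construction.* Use Lemma B.3 with
$$J=\max\{1,\lceil\log_4(p/n^2)\rceil\},\qquad K=\lceil2\log p/\log n\rceil,$$
so that $J^2K^6\le C\Lambda$. For a small absolute constant $c_*$, let $\sigma^2=\min(c_*n^{-3/2},\gamma^2/g_0^2)$ and $\rho=\sigma g_0/\gamma$. Then $q\sigma^2\le1/2$ and
$$\rho^2\ge c\min\{1,p/(n^{3/2}\Lambda h)\}.$$

Independently for each $j\ge1$, draw a type $l_j$ with probabilities $(\pi_l)$. Given the type, draw independently $g_j\sim\nu_{l_j}$ and $v_j\sim N(0,t_{l_j}I_q)$. Put
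$$\tilde x_j=\sigma g_ju+\sigma Uv_j+(1-q\sigma^2t_{l_j})^{1/2}e_j.$$
Given the parameters $(s_j,l_j,g_j,v_j)$, the observations are independent, identically distributed and jointly normal.

On $S=\{j:l_j=0,\ g_j=s_jg_0\}$ we again have $x_j=\gamma s_jy+e_j$, and $\#S$ is binomial$(p,3/8)$. The variance of predictor $j$ is at most $2+\sigma^2(g_j^2+|v_j|^2)$, and the last term has prior mean $O(n^{-1/2})$. So, with prior probability at least $7/8$ for large $n$, we have $\#S\ge p/4$ and average variance at most 3. The distribution then lies in $\mathcal A(p,\gamma)$.

We now bound the information. Let $\Psi=\sigma^2(UU^T-qI)$. Given $(u,G)$, with the parameters integrated out, the columns $\tilde x_j$ are independent with law
$$P_{u,G}=\sum_l\pi_l\int N(\sigma gu,\ I+t_l\Psi)\,\nu_l(dg).$$
Replacing each $\nu_l$ by $N(0,t_l)$ gives
$$Q_G=\sum_l\pi_l\,N\{0,\ I+t_l\sigma^2(G-qI)\},$$
which depends on $G$ alone.

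Define the event
$$\Omega=\{\sigma^2|u|^2\le n^{-1/2},\ \|\Psi\|_F\le1/32\}.$$
We have $\mathrm E|u|^2=2n$ and $\mathrm E\|\Psi\|_F^2=\sigma^4q\,2n(2n+1)\le30c_*^2$. Hence $\Pr(\Omega^c)\le1/8$ for small $c_*$. We claim that, on $\Omega$,
$$\mathrm{KL}(P_{u,G}\,\|\,Q_G)\le C(4^{-J}/n+n^{-K/2})\le Cn/p. \tag{B.3}$$

To prove the claim, identify the two laws with their densities and let $\phi$ be the $N(0,I_{2n})$ density. Because $t_0=0$, we have $Q_G\ge\frac34\phi$. Bounding the Kullback–Leibler divergence by the chi-squared divergence,
$$\mathrm{KL}(P_{u,G}\,\|\,Q_G)\le\tfrac43\int(P_{u,G}-Q_G)^2/\phi.$$
The integral is finite, since $\|\Psi+\sigma^2uu^T\|<1$ and $\nu_l\le2N(0,t_l)$ for $l\ge1$.

Let $w\in\mathbb C^{2n}$ have independent standard complex normal coordinates. Parseval's identity for Hermite polynomials, in the form of Bargmann (1961), says that the integral equals $\mathrm E|\mathcal T(w)|^2$, where
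$$\mathcal T(w)=\int e^{w^Tx-w^Tw/2}(P_{u,G}-Q_G)(x)\,dx.$$
With $\zeta=\sigma u^Tw$ and $\beta=w^T\Psi w/2$, the normal moment generating function gives
$$\mathcal T(w)=\sum_le^{t_l\beta}\int e^{g\zeta}\lambda_l(dg).$$

Expand $e^{g\zeta}$ and apply Lemma B.3. The moments of $\omega$ of orders zero and one vanish, the others are at most one, and $\lambda_l$ has total variation at most $2\pi_l$. Therefore
$$|\mathcal T(w)|\le\Big|\sum_lc_le^{t_l\beta}\Big|\sum_{i\ge2}\frac{|\zeta|^i}{i!}+2e^{|\beta|}\sum_{i\ge K}\frac{|\zeta|^i}{i!}.$$
By (B.1),
$$\Big|\sum_lc_le^{t_l\beta}\Big|\le2J\sum_{i\ge J}\frac{|\beta|^i}{i!}\le2J4^{-J}e^{4|\beta|}\le2^{-J}e^{4|\beta|}.$$
With $\theta=n^{-1/4}$ we also have $\sum_{i\ge r}|\zeta|^i/i!\le\theta^re^{|\zeta|/\theta}$. Thus
$$|\mathcal T(w)|\le(2^{-J}\theta^2+2\theta^K)\exp(4|\beta|+|\zeta|/\theta).$$

On $\Omega$, the variable $\zeta/\theta$ is complex normal with variance at most one, so $\mathrm Ee^{4|\zeta|/\theta}\le C$. The real and imaginary parts of $\beta$ have the same symmetric law, and
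$$\mathrm Ee^{32\operatorname{Re}\beta}=\det(I-256\Psi^2)^{-1/2}\le(3/4)^{-1/2}.$$
Hence $\mathrm Ee^{16|\beta|}\le C$. Cauchy–Schwarz now gives the first inequality in (B.3). The choices of $J$ and $K$ give the second.

Finally, modify the joint law by drawing the columns $\tilde x_j$ from $Q_G$ on $\Omega^c$. This changes any probability by at most $1/8$ and leaves the law of $(u,G)$ unchanged. Under the modified law, Lemma B.2 and (B.3) give
$$\mathcal I(u;\tilde{\mathbb X})\le\mathcal I(u;G)+\mathcal I(u;\tilde{\mathbb X}\mid G)\le2n+p\,\mathrm E\{1_\Omega\mathrm{KL}(P_{u,G}\|Q_G)\}\le Cn.$$
Apply Lemma B.1 and return to the original law, under which the $n$ test observations are exchangeable. With probability at least $5/8$, the error exceeds $c\rho$ and the parameter lies in the class. Some parameter in the class therefore has error probability at least $1/2$.

Using the construction with the larger $\rho$ proves the proposition. ∎

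### B.3. Proof of Corollary 6.1

(i) Suppose that $h\le a\sqrt{p/n}$ along a subsequence. Use the first construction with $\sigma=\gamma$ and $\rho=1$. Then $S=\{1,\dots,p\}$ satisfies (4.1), so revealing it gives no information. The first inequality in (B.2) bounds the information by $4a^2n$, and Lemma B.1 rules out consistency.

Conversely, suppose that $h/\sqrt{p/n}\to\infty$. Let $w$ be the least squares estimate of $\Gamma_S$ from one block. Apply (A.4) with $B=\Gamma_S$ and with $B=\Delta_S^{1/2}$, padded with zeros. This gives
$$w^T\Gamma_S=|\Gamma_S|^2\{1+o_p(1)\},\qquad w^T\Delta_Sw=O_p(|\Gamma_S|^2+p/n).$$
Since $|\Gamma_S|^2\ge h/4$, the ratio $w^T\Delta_Sw/(w^T\Gamma_S)^2$ tends to zero in probability. Let $(\hat\mu,\hat\Gamma)$ be fitted on another block. By (A.4) with $B=w$, the rule $w^T(X_N-\hat\mu)_S/(w^T\hat\Gamma_S)$ is consistent.

(ii) Here $\tau_0\asymp\sqrt{p/n}$, so Corollary 5.1 applies.

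(iii) Take a subsequence along which $x=p/n^2\to\infty$. Set $h=p/(n^{3/2}\Lambda)$ on it, and $\gamma=1$ elsewhere. On the subsequence $\Lambda\le C\log^8(2+x)$, so $h/\sqrt{p/n}=\sqrt x/\Lambda\to\infty$. But $h\le\tau_1$ there, and Proposition 6.1 rules out consistency. ∎

### B.4. Proof of Proposition 6.2

Split the predictors into groups of sizes $p_1=2\lceil p/4\rceil$ and $p_2=p-p_1$. For large $n$, $p_2\ge q$ and $p_1/2\le p_2\le p_1$.

Let $a\in\mathbb R^{p_1}$ be the vector of ones. Let $b$ have first half $1$ and second half $-1$, and let $\Pi_0$ project onto $\operatorname{span}(a,b)$. Let $O$ be a $p_2\times q$ matrix with orthonormal columns and rows of equal length. For instance, take the normalized constant vector and the first $2n$ discrete sine–cosine pairs. Put
$$\rho^2=\min\Big(1,\frac{p_2}{p_1q\gamma^2}\Big),\qquad \varsigma=\frac{\gamma^2\rho^2qp_1}{p_2},\qquad \vartheta=1+\frac{\varsigma-\gamma^2}{1-2/p_1}.$$
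Then $\gamma^2\le\varsigma\le1$, $1\le\vartheta\le3$ and $\rho\asymp\min(1,\kappa)$.

With $U_i^T$ denoting row $i$ of $U$, define the two groups by
$$X_i^{(1)}=\gamma\sqrt{1-\rho^2}\,az_i+\gamma\rho\,bu_i+e_i^{(1)},\qquad X_i^{(2)}=\gamma\rho\sqrt{p_1}\,OU_i+e_i^{(2)}.$$
The two noise vectors are independent centered normal vectors, with covariance matrices $\Pi_0+\vartheta(I-\Pi_0)$ and $I$.

The diagonal entries of $\Pi_0$ equal $2/p_1$, so every predictor has variance $1+\varsigma\le2$. The first $p_1/2$ predictors equal $\gamma Y$ plus noise with covariance at most $3I$. The distribution therefore lies in $\mathcal A(p,\gamma)$.

Let $\mathcal V\subset\mathbb R^p$ be spanned by $(b,0)$ and the columns of $(0,O)$. In the corresponding orthonormal basis, the coordinates of the data in $\mathcal V$ are $\gamma\rho\sqrt{p_1}\,(u,U)$ plus standard normal noise. The coordinates orthogonal to $\mathcal V$, together with $z$, are independent of $(u,U)$ and of this noise.

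Apply an independent uniformly distributed orthogonal transformation $H$ within $\mathcal V$ to all the predictor vectors. An invariant rule is unchanged. The conditional law of $(u,U)H$ given $(u,U)$ depends only on $G$. So the transformed data satisfy $\mathcal I(u;\mathbb X\mid z)\le\mathcal I(u;G)\le2n$, and Lemma B.1 completes the proof. ∎
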